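\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{Convergence of Greedy Incremental LSTD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental least-squares temporal difference learning (iLSTD) seeks the sample efficiency of LSTD at a per-step cost linear in the number of features, by correcting only the weights with the largest residuals. The LSTD matrix is not symmetric, so these greedy updates descend no evident objective, and their convergence has been open since 2006. We prove that greedy iLSTD with small step-sizes converges on every on-policy problem, and that with a constant step-size it stays within $O(1/t)$ of the LSTD solution. More generally, it converges whenever all principal minors of the system are positive. This condition is also necessary if convergence is to survive selecting and rescaling features. It covers off-policy systems on which TD diverges, and the guarantee extends to Lasso-TD. We then ask how small the step-size must be. For $d$ features and horizon $H$, it suffices to take an inverse polynomial in $d$ and the condition number, of degree $O(\min\{d,\sqrt H\})$. An exponential dependence is unavoidable: for every step-size $\alpha$, the greedy updates diverge on some on-policy system with $O(\log(1/\alpha))$ features whose horizon and condition number are polylogarithmic in $1/\alpha$. Randomizing the greedy choice removes this dependence.
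\end{abstract}

\section{Introduction}

Linear value function approximation offers a choice between cheap updates and good use of data. Temporal difference (TD) learning \citep{sutton88} spends $O(d)$ time per sample for $d$ features and then discards the sample. Least-squares TD (LSTD) \citep{bradtke96,boyan99} collects all samples into a linear system, and spends $O(d^2)$ time per sample keeping that system solved.

Methods between these extremes either shrink the system or solve it only partially. Random projections \citep{ghavamzadeh10} and the truncated LSTD algorithm of \citet{gehring16} take the first route, and accept some bias. The iLSTD algorithm \citep{geramifard06} takes the second. It keeps the whole system and, after each sample, corrects a few weights with the largest residuals. \citet{gehring16} use it as their main competitor, and report that it is sensitive to its step-size and can diverge. Existing theory does not say whether any step-size makes it safe. \citet{geramifard07} prove convergence for a class of selection rules that includes uniformly random selection, but, as \citet{pan17} point out, this class excludes the greedy rule.

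The same gap exists in numerical linear algebra, where greedy correction is known as Gauss--Southwell relaxation \citep{southwell40}. For symmetric positive definite systems it is a descent method, with guarantees at least as good as those of random selection \citep{nutini15}. It also converges under generalized diagonal dominance \citep{frommer23}. An LSTD matrix with overlapping features generally has neither property.

In this work, we settle the convergence of the greedy rule. First, we prove that it converges with small step-sizes whenever the limiting matrix is a \emph{P-matrix}, that is, has positive principal minors. Every on-policy LSTD matrix qualifies. With a constant step-size, the iterates stay within $O(1/t)$ of the LSTD solution, and so have its asymptotic sample efficiency. Second, we show that the P-matrices are exactly the matrices for which convergence holds under every selection and rescaling of features. Third, we show that for each fixed discount an inverse polynomial step-size is safe on-policy, with a degree that grows as the square root of the horizon. Finally, we construct on-policy systems with polynomial condition number on which the greedy rule diverges at an exponentially small step-size. Random selection converges on the same systems at the same step-size, which reverses the comparison known from the symmetric case.

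Our analysis draws on a resemblance between greedy selection and fictitious play in zero-sum games. One convergence argument adapts the induction of \citet{robinson51}, made quantitative by \citet{shapiro58}; similar inductions bound the oscillation of reflected paths \citep{bernard91}. A second argument, which gives the dependence on the horizon, takes a fractional derivative of the largest residual. The divergent systems are built recursively, as are the slow runs of fictitious play of \citet{daskalakis14}. Those runs rely on adversarial tie-breaking, and \citet{wang25} gives a polynomial slowdown that does not. Our construction has no ties, and produces divergence on a positive definite system.

\section{Problem formulation}

A fixed policy induces a finite Markov chain with transition matrix $P$ and expected reward vector $r_\pi$. The rows of $X$ are the feature vectors $x\in\RR^d$ of the states. For discount $\gamma\in[0,1)$ and trace parameter $\lambda\in[0,1]$, the LSTD($\lambda$) system is $Aw=b$, with
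\[
A=X^\top D(I-\gamma\lambda P)^{-1}(I-\gamma P)X,\qquad b=X^\top D(I-\gamma\lambda P)^{-1}r_\pi .
\]
We call the system \emph{on-policy} if $P$ is ergodic, the diagonal matrix $D$ holds its stationary distribution, and $X$ has full column rank. The horizon is $H=1/(1-\gamma)$. With traces $z_i=\gamma\lambda z_{i-1}+x_i$, a trajectory gives the estimates
\[
A_t=\frac1t\sum_{i<t}z_i(x_i-\gamma x_{i+1})^\top,\qquad b_t=\frac1t\sum_{i<t}z_ir_{i+1}.
\]
After each sample, greedy iLSTD makes a fixed number $m\ge1$ of updates. Each takes the residual $\mu=b_t-A_tw$ and sets
\begin{equation}\label{eq:greedy}
w_j\leftarrow w_j+\alpha_t\mu_j\qquad\text{for some } j\in\arg\max_i|\mu_i| .
\end{equation}
Ties may be broken arbitrarily.

We analyze a slightly more general update, which covers Lasso-TD \citep{kolter09,ghavamzadeh11}. For a regularization weight $\nu\ge0$, give each coordinate $j$ and sign $\sigma=\pm1$ the \emph{score}
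\begin{equation}\label{eq:score}
u_{j,\sigma}=\begin{cases}\sigma\mu_j-\nu&\text{if }\sigma w_j\ge0,\\ \sigma\mu_j+\nu&\text{if }\sigma w_j<0,\end{cases}
\qquad\text{and let}\quad M=\max\Big\{0,\ \max_{j,\sigma}u_{j,\sigma}\Big\}.
\end{equation}
Thus $M$ is the $\ell_\infty$ distance from $\mu$ to $\nu\,\partial\|w\|_1$. We call $w$ a \emph{solution} if $M=0$. This is the LSTD solution for $\nu=0$ and the Lasso-TD fixed point for $\nu>0$. A \emph{greedy update} picks a pair $(j,\sigma)$ of highest score and moves $w_j$ by $\sigma\alpha_tM$, stopping at zero if $\nu>0$ and $w_j$ would change sign. For $\nu=0$ this is \eqref{eq:greedy}.

\begin{algorithm}[t]
\caption{Greedy iLSTD($\lambda$), with optional $\ell_1$ weight $\nu$}\label{alg}
\begin{algorithmic}
\State $\bar A\gets0$, $\bar\mu\gets0$, $w\gets0$, $z\gets0$
\For{$t=1,2,\dots$}
\State Observe a transition $(x,r,x')$ and set $z\gets\gamma\lambda z+x$
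\State $\bar A\gets\bar A+z(x-\gamma x')^\top$, \quad $\bar\mu\gets\bar\mu+z\,(r-(x-\gamma x')^\top w)$
\For{$m$ updates}
\State Compute the scores \eqref{eq:score} from $\mu=\bar\mu/t$ and pick $(j,\sigma)$ of highest score
\State $\Delta\gets\alpha_tM$; \ if $\nu>0$ and $\sigma w_j<0$, then $\Delta\gets\min\{\Delta,|w_j|\}$
\State $w_j\gets w_j+\sigma\Delta$, \quad $\bar\mu\gets\bar\mu-\sigma\Delta\,\bar Ae_j$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} takes $O((m+k)d)$ time per sample when feature vectors have $k$ nonzero entries. The original algorithm multiplies its step-size by the unnormalized residual $\bar\mu$. Its common schedule $\alpha_0(N_0+1)/(N_0+t)$ therefore corresponds to an asymptotically \emph{constant} $\alpha_t$ in our notation.

We describe a matrix by its largest entry $L=\max_{i,j}|A_{ij}|$, the smallest eigenvalue $\omega$ of $(A+A^\top)/2$, and
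\[
c(A)=\inf_{v\ne0}\ \max_{j:\,v_j\ne0}\ \frac{\sign(v_j)\,(Av)_j}{\|v\|_1}.
\]
A matrix is a P-matrix if and only if $\max_jv_j(Av)_j>0$ for all $v\neq0$ \citep{fiedler62}. By compactness of the $\ell_1$ sphere, this is equivalent to $c(A)>0$. Directly from the definition, $c(A)\le L$; the function $c$ is $1$-Lipschitz in the largest-entry norm; and $c(A)\ge\omega/d$ when $\omega>0$.

An on-policy matrix has the form $X^\top D(I-P_\lambda)X$, where $P_\lambda=\gamma(1-\lambda)(I-\gamma\lambda P)^{-1}P$ has norm at most $\gamma_\lambda=\gamma(1-\lambda)/(1-\gamma\lambda)$ in the $D$-weighted inner product \citep{tsitsiklis97}. For a complex vector $v\ne0$, the number $v^*Av/\|Xv\|_D^2$ therefore lies within $\gamma_\lambda$ of $1$. Hence
\begin{equation}\label{eq:sector}
\omega>0\qquad\text{and}\qquad|\arg(v^*Av)|\le\arcsin\gamma_\lambda .
\end{equation}
In particular, every on-policy matrix is a P-matrix.

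\section{Characterizing convergence of the greedy rule}

In this section $A$ is any real square matrix, so the system may be off-policy. We need two properties of the data.

\medskip\noindent
\textbf{Assumption 1:} $A_t\to A$ and $b_t\to b$.

\smallskip\noindent
\textbf{Assumption 2:} $\|A_{t+1}-A_t\|+\|b_{t+1}-b_t\|=O(1/t)$.

\medskip\noindent
On-policy, the first holds almost surely \citep{nedic03}. The second holds whenever features, traces and rewards are bounded. The following theorem is deterministic, and applies to each trajectory with these properties.

\begin{theorem}[Convergence of greedy iLSTD]\label{thm:conv}
Let $A$ be a P-matrix, let $\nu\ge0$ and $\kappa\ge L/c(A)$, and set
\[
\alpha^*=\frac{(5d\kappa)^{-(d+1)}}{32L},\qquad\rho=\frac1{4\kappa}.
\]
The system $(A,b)$ has a unique solution $w^*$, and the following hold.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item On the exact system $(A,b)$, after $k$ greedy updates from $w_0$ with constant step-size $0<\alpha\le\alpha^*$,
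\[
\|w-w^*\|_1\le\frac{2M(w_0)}{c(A)}\,(1-\rho/8)^{\lfloor k/(d+1/(\alpha L))\rfloor}.
\]
\item Under Assumption 1, if $\alpha_t\ge0$, $\sum_t\alpha_t=\infty$ and $\alpha_t\le\alpha^*$ for all large $t$, then the iterates of Algorithm~\ref{alg} satisfy $w_t\to w^*$.
\item If in addition Assumption 2 holds and $\liminf_t\alpha_t>0$, then $\|w_t-\hat w_t\|=O(1/t)$. Here $\hat w_t$ is the solution of $(A_t,b_t)$, which exists and is unique for large $t$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:conv} contains the proof. The intuition is that, with small steps, the coordinates being updated are nearly tied for the largest residual, and so must rise or fall together. The P-matrix property says that at least one of them falls. The difficulty is that the set of tied coordinates keeps changing, and each change lets the largest residual overshoot. We control the accumulated overshoot by induction on the number of coordinates in use.

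The hypothesis cannot be weakened without making it depend on how the features are chosen and scaled. Keeping a subset $S$ of the features and rescaling them by a positive diagonal matrix $E$ replaces $A$ by $EA_{SS}E$. If $A$ is a P-matrix then so are all these matrices, and Theorem~\ref{thm:conv} applies to each.

\begin{theorem}[Necessity of the P-matrix condition]\label{thm:nec}
If $A$ is not a P-matrix, then some matrix $EA_{SS}E$ has the following property. For every initial residual outside a hyperplane and every sequence of nonnegative step-sizes, the residual under the updates \eqref{eq:greedy} on the exact system stays bounded away from zero.
\end{theorem}

\noindent
\textbf{Remark 1:} Part (b) covers every vanishing schedule with infinite sum, and needs no knowledge of $\alpha^*$. Part (c) gives $\sqrt t\,(w_t-\hat w_t)\to0$. So with one greedy update per sample, $\sqrt t\,(w_t-w^*)$ inherits the limiting distribution of LSTD.

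\smallskip\noindent
\textbf{Remark 2:} Greedy selection can converge where TD does not. Sample three states with features $e_1,e_2,e_3$ uniformly, and let their successors under the target policy have features $-(3/\gamma)e_{i+1}$, with indices taken modulo $3$. For $\lambda=0$, this gives $3A=I+3\Pi$ with $\Pi$ a cyclic permutation matrix. The principal minors of $3A$ are $1$ and $28$, so Theorem~\ref{thm:conv} applies. Two eigenvalues of $3A$ have real part $-1/2$. The mean iterates of TD, and of uniformly random coordinate updates, are therefore unstable at every constant step-size.

\smallskip\noindent
\textbf{Remark 3:} \citet{gehring16} note the lack of an efficient incremental algorithm for Lasso-TD. Batch solvers exist for P-matrices \citep{kolter09,johns10}, and soft-thresholded TD has been studied on-policy \citep{painter12}. Part (c) shows that updates costing $O(d)$ each can follow the batch Lasso-TD solution, under the same P-matrix condition that the batch solvers use.

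\section{Characterizing the step-size}

The threshold in Theorem~\ref{thm:conv} is exponentially small in $d$. On-policy, the exponent $d$ can be replaced by one that depends only on $\gamma$ and $\lambda$.

\begin{theorem}[A safe on-policy step-size]\label{thm:horizon}
For an on-policy system, let $\kappa=dL/\omega$ and
\[
h=\frac{\pi}{\arccos\gamma_\lambda}\ \le\ \pi\sqrt{\frac{1-\gamma\lambda}{2(1-\gamma)}}.
\]
All conclusions of Theorem~\ref{thm:conv} hold with $\alpha^*=(4h\kappa)^{-h}/(32L)$ and $\rho=1/(2h\kappa)$.
\end{theorem}

The proof, also in Appendix~\ref{app:conv}, compares the largest residual with its values at all earlier times, weighted by a power of the lag. This weighting rotates each frequency of the update sequence by a fixed angle. When the angle fits in the room left by \eqref{eq:sector}, the resulting quadratic form is positive, and forces the residual down.

Together, the two theorems show that $\alpha L\le\kappa^{-O(\min\{d,\sqrt H\})}$ is safe on-policy for $d\ge2$. One might expect a better proof to give a fixed power of $\kappa$. No such proof exists.

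\begin{theorem}[Divergence at exponentially small step-sizes]\label{thm:lower}
There is an absolute constant $C$ such that, for every $\alpha\in(0,2]$, some on-policy LSTD(0) system satisfies
\[
d\le C\log(4/\alpha),\qquad L\le1,\qquad\omega\ge\frac1{Cd^3},\qquad H\le Cd^6,
\]
and the updates \eqref{eq:greedy} on the exact system, from $w=0$ with constant step-size $\alpha$, diverge geometrically. The largest residual is unique at every update.
\end{theorem}

The construction is in Appendix~\ref{app:lower}. A sequence of updates gains a little from overshoot each time it changes coordinate. Given such a sequence, we add two features whose updates restore its starting residual, slightly enlarged, so that it runs a second time. After $n$ doublings, $2n+1$ features produce about $2^n$ overshoots. One more feature closes the sequence into a growing cycle.

\medskip\noindent
\textbf{Remark 4:} Consider all on-policy systems with at most $d$ features, $L\le1$ and $\omega\ge1/(Cd^3)$. The largest threshold below which every constant step-size is safe on this class lies between $2^{-O(d\log d)}$ and $2^{-\Omega(d)}$. Halving the residual takes $\Omega(1/\alpha)$ updates even for $A=I$, so no single constant step-size solves the class in subexponential time. In terms of the horizon, the divergent step-sizes are $\exp(-\Omega(H^{1/6}))$.

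\smallskip\noindent
\textbf{Remark 5:} Long traces remove the obstruction. If $\lambda\ge\gamma$, then $\gamma_\lambda<1/2$ and $h<3$. A step-size of order $1/(L\kappa^3)$ is then safe at every horizon.

\section{A randomized greedy rule}

The obstruction also disappears if we keep $\lambda$ and soften the selection. For $p\in[2,\infty)$, choose $j$ in \eqref{eq:greedy} with probability proportional to $|\mu_j|^{p-2}$. The cost per update is still $O(d)$. The rule is uniform at $p=2$ and becomes greedy as $p\to\infty$. \citet{steinerberger21} studies similar residual-power sampling for the Kaczmarz method.

\begin{proposition}\label{prop:soft}
Let $\omega>0$ and $0<\alpha<\omega/((p-1)dL^2)$. On the exact system, one randomized update turns $\mu$ into $\mu'$ with
\[
\EE\|\mu'\|_p^2\le(1-\alpha\omega/d)\,\|\mu\|_p^2 .
\]
On any data satisfying Assumptions 1 and 2, $\EE\|w_t-\hat w_t\|^2=O(1/t^2)$, where the expectation is over the selections.
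\end{proposition}

On the systems of Theorem~\ref{thm:lower}, this permits step-sizes of order $1/(pd^4)$.

\section{Discussion and conclusion}

Greedy iLSTD is a sound algorithm. With small step-sizes it converges on all on-policy problems, and on every off-policy problem with a P-matrix, and it can match the asymptotic accuracy of LSTD. Its worst-case weakness is the step-size, which may have to be exponentially small unless the traces are long or the selection is randomized.

Several questions remain. Theorem~\ref{thm:lower} concerns exact systems, and builds a separate system for each step-size. We have not shown that its cycles survive sampling noise, or that they account for the divergence observed in experiments. It would be useful to know whether a polynomial step-size is safe after a small random perturbation of the system.

The worst-case exponent is determined up to a logarithm in terms of $d$, but in terms of the horizon it is only placed between $H^{1/6}$ and $H^{1/2}$, up to logarithms. Finally, iLSTD still stores a $d\times d$ matrix. Truncating that matrix as in \citet{gehring16} makes it singular, so combining the two methods would need an analysis beyond P-matrices.

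\begin{thebibliography}{99}\small\setlength{\itemsep}{1pt}

\bibitem[Bernard and El~Kharroubi(1991)]{bernard91}
A.~Bernard and A.~El~Kharroubi. R\'egulations d\'eterministes et stochastiques dans le premier orthant de $\RR^n$. \emph{Stochastics and Stochastics Reports}, 1991.

\bibitem[Boyan(1999)]{boyan99}
J.~A. Boyan. Least-squares temporal difference learning. In \emph{International Conference on Machine Learning}, 1999.

\bibitem[Bradtke and Barto(1996)]{bradtke96}
S.~J. Bradtke and A.~G. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 1996.

\bibitem[Daskalakis and Pan(2014)]{daskalakis14}
C.~Daskalakis and Q.~Pan. A counter-example to Karlin's strong conjecture for fictitious play. In \emph{Symposium on Foundations of Computer Science}, 2014.

\bibitem[Fiedler and Pt\'ak(1962)]{fiedler62}
M.~Fiedler and V.~Pt\'ak. On matrices with non-positive off-diagonal elements and positive principal minors. \emph{Czechoslovak Mathematical Journal}, 1962.

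\bibitem[Frommer and Szyld(2023)]{frommer23}
A.~Frommer and D.~B. Szyld. On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations. \emph{Numerical Algorithms}, 2023.

\bibitem[Gehring et~al.(2016)]{gehring16}
C.~Gehring, Y.~Pan, and M.~White. Incremental truncated LSTD. In \emph{International Joint Conference on Artificial Intelligence}, 2016. arXiv:1511.08495.

\bibitem[Geramifard et~al.(2006)]{geramifard06}
A.~Geramifard, M.~Bowling, and R.~S. Sutton. Incremental least-squares temporal difference learning. In \emph{AAAI Conference on Artificial Intelligence}, 2006.

\bibitem[Geramifard et~al.(2007)]{geramifard07}
A.~Geramifard, M.~Bowling, M.~Zinkevich, and R.~S. Sutton. iLSTD: Eligibility traces and convergence analysis. In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem[Ghavamzadeh et~al.(2010)]{ghavamzadeh10}
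M.~Ghavamzadeh, A.~Lazaric, O.-A. Maillard, and R.~Munos. LSTD with random projections. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Ghavamzadeh et~al.(2011)]{ghavamzadeh11}
M.~Ghavamzadeh, A.~Lazaric, R.~Munos, and M.~Hoffman. Finite-sample analysis of Lasso-TD. In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Johns et~al.(2010)]{johns10}
J.~Johns, C.~Painter-Wakefield, and R.~Parr. Linear complementarity for regularized policy evaluation and improvement. In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Kolter and Ng(2009)]{kolter09}
J.~Z. Kolter and A.~Y. Ng. Regularization and feature selection in least-squares temporal difference learning. In \emph{International Conference on Machine Learning}, 2009.

\bibitem[Mathias and Pang(1990)]{mathias90}
R.~Mathias and J.-S. Pang. Error bounds for the linear complementarity problem with a P-matrix. \emph{Linear Algebra and its Applications}, 1990.

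\bibitem[Nedi\'c and Bertsekas(2003)]{nedic03}
A.~Nedi\'c and D.~P. Bertsekas. Least squares policy evaluation algorithms with linear function approximation. \emph{Discrete Event Dynamic Systems}, 2003.

\bibitem[Nohel and Shea(1976)]{nohel76}
J.~A. Nohel and D.~F. Shea. Frequency domain methods for Volterra equations. \emph{Advances in Mathematics}, 1976.

\bibitem[Nutini et~al.(2015)]{nutini15}
J.~Nutini, M.~Schmidt, I.~Laradji, M.~Friedlander, and H.~Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Painter-Wakefield and Parr(2012)]{painter12}
C.~Painter-Wakefield and R.~Parr. $L_1$ regularized linear temporal difference learning. Technical report, Duke University, 2012.

\bibitem[Pan et~al.(2017)]{pan17}
Y.~Pan, A.~White, and M.~White. Accelerated gradient temporal difference learning. In \emph{AAAI Conference on Artificial Intelligence}, 2017. arXiv:1611.09328.

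\bibitem[Robinson(1951)]{robinson51}
J.~Robinson. An iterative method of solving a game. \emph{Annals of Mathematics}, 1951.

\bibitem[Shapiro(1958)]{shapiro58}
H.~N. Shapiro. Note on a computation method in the theory of games. \emph{Communications on Pure and Applied Mathematics}, 1958.

\bibitem[Southwell(1940)]{southwell40}
R.~V. Southwell. \emph{Relaxation Methods in Engineering Science}. Oxford University Press, 1940.

\bibitem[Steinerberger(2021)]{steinerberger21}
S.~Steinerberger. A weighted randomized Kaczmarz method for solving linear systems. \emph{Mathematics of Computation}, 2021.

\bibitem[Sutton(1988)]{sutton88}
R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 1988.

\bibitem[Tsitsiklis and Van~Roy(1997)]{tsitsiklis97}
J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 1997.

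\bibitem[Wang(2025)]{wang25}
Y.~Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv preprint, 2025.

\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{thm:conv} and \ref{thm:horizon}}\label{app:conv}

We first prove two descent lemmas for paths along which each coordinate moves in one direction only. We then show that the algorithm follows such paths.

\subsection{Descent along greedy paths}

Let $R=\Sigma A\Sigma$, where $\Sigma$ is a diagonal matrix of signs. Take a right-continuous function $j:[0,\ell)\to\{1,\dots,d\}$ with finitely many constant pieces, and put $g(t)=e_{j(t)}$ and $y(t)=\int_0^tg$. Together with a function $f:[0,\ell]\to\RR$, this is a \emph{$\delta$-greedy path} of length $\ell$ if
\begin{align}
f(t)-f(s)&\le L(t-s)&&(0\le s\le t\le\ell),\label{eq:G1}\\
f(t)-f(s)+g(t)^\top R\,(y(t)-y(s))&\le\delta&&(0\le s\le t<\ell).\label{eq:G2}
\end{align}
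We say that $A$ has \emph{descent parameters} $(\eta,\rho)$, where $0<\eta\le\rho\le1$, if for all $\Sigma$ and $\ell>0$, every $(\eta L\ell)$-greedy path of length $\ell$ has $f(t)\le f(0)-\rho L\ell$ for some $t$.

\begin{lemma}\label{lem:rob}
A P-matrix has descent parameters $\eta=(5d\kappa)^{-(d+1)}$ and $\rho=1/(4\kappa)$, for every $\kappa\ge L/c(A)$.
\end{lemma}

\begin{proof}
Put $c=L/\kappa\le c(A)\le L$, $c_k=c(1-\frac k{2d})$ and $C_k=(5d\kappa)^k$. We show by induction on $k\le d$ that if $j$ takes at most $k$ values on $[s,t)$, then
\begin{equation}\label{eq:ind}
f(t)\le f(s)-c_k(t-s)+C_k\delta .
\end{equation}
For $k=0$ we have $s=t$. For $k\ge1$, cut $[s,t)$ into pieces of length $\ell_k=2dC_{k-1}\delta/c$, starting from the right and leaving a shorter remainder on the left. Call a piece \emph{full} if $j$ takes $k$ values on it. Let $r$ be the right end of the last full piece, or of the remainder if no piece is full.

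By induction, each piece after $r$ lowers $f$ by at least $c_{k-1}\ell_k-C_{k-1}\delta=c_k\ell_k$. So $f(t)\le f(r)-c_k(t-r)$. We claim that
\begin{equation}\label{eq:head}
f(r)\le f(s)-c(r-s)+2L\ell_k+\delta .
\end{equation}
If no piece is full, this follows from \eqref{eq:G1}, because $r-s<\ell_k$ and $c\le L$. Otherwise let $v=y(r)-y(s)$, a nonnegative vector with $\|v\|_1=r-s$. The definition of $c(A)$, applied to $\Sigma v$, gives an index $i$ with $v_i>0$ and $(Rv)_i\ge c(r-s)$. The last full piece contains a time $r'$ with $j(r')=i$. By \eqref{eq:G2},
\[
f(r')\le f(s)-\big(R(y(r')-y(s))\big)_i+\delta\le f(s)-(Rv)_i+L\ell_k+\delta,
\]
and $f(r)\le f(r')+L\ell_k$ by \eqref{eq:G1}. This proves \eqref{eq:head}. Since $2L\ell_k+\delta=(4d\kappa C_{k-1}+1)\delta\le C_k\delta$, we obtain \eqref{eq:ind}.

For $k=d$ and $\delta=\eta L\ell$, it gives $f(\ell)\le f(0)-c\ell/2+c\ell/(5d)\le f(0)-c\ell/4$.
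\end{proof}

The next proof uses the classical frequency-domain test for positivity of a convolution kernel; see, for example, \citet{nohel76}.

\begin{lemma}\label{lem:frac}
An on-policy matrix has descent parameters $\eta=(4h\kappa)^{-h}$ and $\rho=1/(2h\kappa)$, where $\kappa=dL/\omega$ and $h=\pi/\arccos\gamma_\lambda$.
\end{lemma}

\begin{proof}
Let $a=1/h\in(0,1/2]$. By \eqref{eq:sector}, every complex $v\neq0$ satisfies
\begin{equation}\label{eq:sectorR}
|\arg(v^*Rv)|\le\pi/2-\pi a,\qquad|v^*Rv|\ge\omega\|v\|_2^2 .
\end{equation}
Subtract a constant so that $f(0)=0$, and extend $f$ and $y$ by zero to negative times. By \eqref{eq:G1} and \eqref{eq:G2}, for $0\le t<\ell$ and all $r>0$,
\begin{equation}\label{eq:lag}
f(t)-f(t-r)+g(t)^\top R\,(y(t)-y(t-r))\le\min\{\delta,2Lr\}.
\end{equation}
Multiply by $(1-a)r^{a-2}$ and integrate over $r>0$ and $0\le t<\ell$. The integrals converge absolutely, because $y$ is Lipschitz and bounded, and $f$ has bounded variation by \eqref{eq:G1}.

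We use $\int_0^\ell(f(t)-f(t-r))\,dt=\int_{\ell-r}^\ell f$ and $\int_s^\infty(1-a)r^{a-2}dr=s^{a-1}$ on the left. On the right we split the integral at $r=\delta/(2L)$. The result is
\begin{equation}\label{eq:frac}
\int_0^\ell(\ell-t)^{a-1}f(t)\,dt+Q\le\frac{2L\ell}a\Big(\frac\delta{2L}\Big)^a,
\qquad Q=\int_0^\ell\!\!\int_0^t(t-s)^{a-1}g(t)^\top Rg(s)\,ds\,dt .
\end{equation}

To bound $Q$, extend $g$ by zero outside $[0,\ell)$ and let $\hat g$ be its Fourier transform. The kernel $t^{a-1}e^{-\epsilon t}\mathbf 1_{t>0}$ has transform $\Gamma(a)(\epsilon+i\xi)^{-a}$. Apply Plancherel's theorem and let $\epsilon\downarrow0$. Dominated convergence applies because $\hat g$ is bounded and square integrable, and gives
\begin{equation}\label{eq:planch}
Q=\frac{\Gamma(a)}{2\pi}\int_\RR\operatorname{Re}\big[(i\xi)^{-a}\,\hat g(\xi)^*R\,\hat g(\xi)\big]\,d\xi .
\end{equation}
The factor $(i\xi)^{-a}$ has argument $\pm\pi a/2$. By \eqref{eq:sectorR}, the integrand is at least $\omega\sin(\pi a/2)|\xi|^{-a}\|\hat g(\xi)\|_2^2$. The coordinates of $g$ sum to the indicator $\chi$ of $[0,\ell)$, so $\|\hat g\|_2^2\ge|\hat\chi|^2/d$. Formula \eqref{eq:planch}, for the scalar function $\chi$ and $R=1$, reads
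\[
\frac{\ell^{1+a}}{a(1+a)}=\cos(\pi a/2)\,\frac{\Gamma(a)}{2\pi}\int_\RR|\xi|^{-a}|\hat\chi(\xi)|^2\,d\xi .
\]
Since $\tan(\pi a/2)\ge\pi a/2\ge a(1+a)$, we get
\[
Q\ge\frac\omega d\cdot\frac{\tan(\pi a/2)}{a(1+a)}\,\ell^{1+a}\ge\frac L\kappa\,\ell^{1+a}.
\]

The weight on $f$ in \eqref{eq:frac} has total mass $\ell^a/a$. With $\delta=\eta L\ell$ and $\eta^a=a/(4\kappa)$, the weighted average of $f$ is therefore at most
\[
-aL\ell/\kappa+2L\ell\,\eta^a=-aL\ell/(2\kappa)=-\rho L\ell .
\]
Some value of $f$ is no larger than this average.
\end{proof}

\subsection{From paths to updates}

Fix descent parameters $(\eta,\rho)$ and put $\alpha^*=\eta/(32L)$. Unless stated otherwise, scores and $M(w)$ refer to the exact residual $b-Aw$, and distances are measured in $\ell_1$.

Consider an update in direction $(j,\sigma)$, a point $w$ on it, and a later point $w'$ on it at distance $r>0$. The residual changes by at most $Lr$ in each coordinate. The term $\pm\nu$ in $u_{j,\sigma}$ is constant along the update, except that it may drop at the endpoint. Because an update does not cross zero when $\nu>0$, definition \eqref{eq:score} gives
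\begin{equation}\label{eq:move}
u_{j,-\sigma}(w')\le-u_{j,\sigma}(w)+Lr,\qquad u(w')\le u(w)+Lr\ \text{ for every other score }u .
\end{equation}

\begin{lemma}\label{lem:window}
Let $M_0=M(w_0)>0$ and $\ell=M_0/(4L)$. Consider finitely many consecutive greedy updates from $w_0$, with step-sizes in $[0,\alpha^*]$, each starting at a point where $M>(1-\rho/8)M_0$. The updates may use inexact residuals, provided that the error is at most $e=\eta M_0/16$ per coordinate at iterates within distance $\ell$ of $w_0$. Then the total distance travelled is at most $2\ell$, and $M\le2M_0$ throughout. Moreover, the step-sizes, with at most $d$ exceptions, sum to at most $1/L$.
\end{lemma}

\begin{proof}
We first consider only those updates that begin before a total distance $\ell$ has been travelled.

At the start of each, the selected exact score is at least $M-2e\ge3M_0/4$. By \eqref{eq:move}, $M$ grows by at most $L$ times the distance travelled, so $M\le5M_0/4$ there. The inexact value of $M$ thus lies in $[M_0/2,2M_0]$, and the update has length at most $2\alpha^*M_0=e/L$. In particular, the selected score remains positive up to, but not necessarily at, the endpoint.

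After a move in direction $(j,\sigma)$, \eqref{eq:move} keeps $u_{j,-\sigma}$ at most $L\ell=M_0/4$ at the start of every later update under consideration. So $(j,-\sigma)$ is never selected, and each coordinate moves in only one direction. Collect these directions in a sign matrix $\Sigma$. Parametrize the trajectory by distance as $w(t)=w_0+\Sigma y(t)$, and put $f(t)=M(w(t))$.

Inequality \eqref{eq:G1} follows from \eqref{eq:move}. For \eqref{eq:G2}, let $t$ lie on an update in direction $(j,\sigma)$, before its endpoint. The selected score was within $2e$ of $M$ when the update began. Since then, it has fallen by at most $e$ and $M$ has risen by at most $e$. Hence $f(t)\le u_{j,\sigma}(w(t))+4e$. Coordinate $j$ moves only in direction $\sigma$, so the term $\pm\nu$ in $u_{j,\sigma}$ never increases. Thus, for $s\le t$,
\[
u_{j,\sigma}(w(t))\le u_{j,\sigma}(w(s))-\sigma\big(A(w(t)-w(s))\big)_j\le f(s)-g(t)^\top R\,(y(t)-y(s)).
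\]
This is \eqref{eq:G2} with $\delta=4e=\eta L\ell$.

If the distance travelled reaches $\ell$, then $f(t)\le(1-\rho/4)M_0$ for some $t\le\ell$. At the first iterate at or after $t$, we have $M\le(1-\rho/4)M_0+e\le(1-\rho/8)M_0$, so the sequence ends there. Hence no update was left out of consideration. The total distance is at most $\ell+e/L\le2\ell$, and $M\le2M_0$.

Each coordinate is stopped at zero at most once. Every other update, with step-size $\alpha$, has length at least $\alpha M_0/2$. These step-sizes therefore sum to at most $4\ell/M_0=1/L$.
\end{proof}

\subsection{Completing the proofs}

By Lemmas~\ref{lem:rob} and~\ref{lem:frac}, it suffices to prove the conclusions of Theorem~\ref{thm:conv} for a P-matrix with arbitrary descent parameters. The stated bound on $h$ follows from $\arccos\gamma_\lambda\ge\sqrt{2(1-\gamma_\lambda)}$.

\paragraph{Part (a), existence and uniqueness.}
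Lemma~\ref{lem:window} divides the run into windows of at most $d+1/(\alpha L)$ updates, unless $M$ reaches zero and the run stops. Across each window $M$ shrinks by a factor $1-\rho/8$, and within it $M$ at most doubles. The distances travelled in the windows are summable, so the iterates converge to some $w^*$. The subdifferential of $\|\cdot\|_1$ has a closed graph, so $M(w^*)=0$.

It remains to prove an error bound, of the kind known for complementarity problems \citep{mathias90}:
\begin{equation}\label{eq:err}
\|w-w^*\|_1\le M(w)/c(A)\qquad\text{for all }w .
\end{equation}
Let $v=w^*-w\neq0$. Choose $j$ with $v_j\ne0$ and $\sigma(Av)_j\ge c(A)\|v\|_1$, where $\sigma=\sign(v_j)$. As $\sigma w_j<\sigma w^*_j$, the terms $\pm\nu$ in $u_{j,\sigma}(w)$ and $u_{j,-\sigma}(w^*)$ have a nonnegative sum. Therefore
\[
M(w)\ge u_{j,\sigma}(w)+u_{j,-\sigma}(w^*)\ge\sigma(Av)_j .
\]
This proves \eqref{eq:err}, which gives uniqueness and part (a).

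\paragraph{Part (b).}
Repeating each system $m$ times, we may let $t$ count updates, with update $t$ starting at $w_t$. By Assumption 1, the residual used at a point $w$ at time $t$ has error at most $\epsilon_t(1+\|w\|_1)$ per coordinate, where $\epsilon_t\to0$.

Fix $\beta>0$, and consider an iterate with $M=M_0\ge\beta$. By \eqref{eq:err}, all points within distance $M_0/(4L)$ of it have norm at most $\|w^*\|_1+2M_0/c(A)$. So, beyond a time depending on $\beta$ but not on $M_0$, Lemma~\ref{lem:window} applies from every such iterate. Since $\sum_t\alpha_t=\infty$, some later iterate has $M\le(1-\rho/8)M_0$, and $M\le2M_0$ until then.

Now consider a late iterate with $M<\beta$. Its residual error is at most $\beta$. If the update moves, then the selected exact score is at least $-\beta$ and the distance moved is at most $2\alpha^*\beta$. By \eqref{eq:move}, the next iterate has $M\le2\beta$.

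Consequently $M$ eventually falls below $\beta$, and never again exceeds $4\beta$. As $\beta$ was arbitrary, $M(w_t)\to0$, and $w_t\to w^*$ by \eqref{eq:err}.

\paragraph{Part (c).}
Let $\hat M_t$ be the value of $M$ at $w_t$ for the system $(A_t,b_t)$. Suppose $\alpha_t\ge\alpha_{\min}>0$ for large $t$, and fix an integer $N>d+1/(\alpha_{\min}L)$. Given a large time $s$, compare with the fixed system $(A,b')$, where $b'=b_s-(A_s-A)w_s$. Its value of $M$ at $w_s$ is $\hat M_s$, and
\[
(b_t-A_tw)-(b'-Aw)=(b_t-b_s)-(A_t-A_s)w_s-(A_t-A)(w-w_s).
\]
The iterates are bounded by part (b). For $s\le t\le s+N$ and $\|w-w_s\|_1\le\hat M_s/(2L)$, the right side is therefore $O(1/s)+o(1)\hat M_s$. So there is a constant $C_1$ such that it is at most $\eta\hat M_s/16$ per coordinate whenever $s$ is large and $s\hat M_s\ge C_1$.

In that case, Lemma~\ref{lem:window} gives a time $t\in(s,s+N]$ with
\[
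\hat M_t\le(1-\rho/8+\eta/16)\hat M_s\le(1-\rho/16)\hat M_s,
\]
and $\hat M\le3\hat M_s$ in between. For large $s$, this implies $t\hat M_t\le s\hat M_s$. In the other case, $s\hat M_s<C_1$, applying \eqref{eq:move} to $(A_s,b_s)$ gives $\hat M_{s+1}\le2\hat M_s+O(1/s)=O(1/s)$. Hence $t\hat M_t$ is bounded.

For large $t$ we have $c(A_t)\ge c(A)/2$. So $A_t$ is a P-matrix, $\hat w_t$ exists and is unique, and \eqref{eq:err} for $(A_t,b_t)$ gives $\|w_t-\hat w_t\|_1=O(1/t)$. \qed

\section{Proof of Theorem \ref{thm:nec}}

Take a minimal set $S$ with $\det A_{SS}\le0$, and number its elements $1,\dots,n$. If $n=1$, each update multiplies the residual by a number at least $1$. Otherwise, scale the last feature by $\tau>0$ and write
\[
EA_{SS}E=\begin{pmatrix}B&\tau p\\ \tau q^\top&\tau^2r\end{pmatrix}.
\]
By minimality $\det B>0$, so the Schur complement $s=r-q^\top B^{-1}p$ is at most zero. Choose $\tau$ with $\tau\|B^{-\top}q\|_1<1$, and define the linear functional
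\[
F(\mu)=\mu_n-\tau q^\top B^{-1}(\mu_1,\dots,\mu_{n-1})^\top .
\]
It vanishes on the first $n-1$ columns, so updating those coordinates leaves it unchanged. Updating coordinate $n$ adds $-\alpha\tau^2s\,\mu_n$ to it. This happens only when $|\mu_n|=\|\mu\|_\infty$, and then $F(\mu)$ has the sign of $\mu_n$. Thus $|F(\mu)|$ never decreases. If $F$ is initially nonzero, the residual stays bounded away from zero. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct $G=\alpha A$ in the form $G=\epsilon I-K$, where $K$ has zero diagonal. \emph{Playing} coordinate $j$ replaces $\mu$ by $\mu-\mu_jGe_j$. This multiplies $\mu_j$ by $1-\epsilon$ and adds $K_{ij}\mu_j$ to every other $\mu_i$. Fix an integer $n$ and put
\[
N=n+1,\qquad\theta=10^{-5}\,2^{-n}N^{-2},\qquad\epsilon=\theta/(10N).
\]

A \emph{word} is a sequence of coordinates to be played. Its \emph{ceiling} starts at $M_0=1$. Each play multiplies the ceiling by $1-\epsilon$, and by a further $1+\theta$ if a different letter comes next. We will arrange for the played coordinate always to equal the ceiling. Since $(1-\epsilon)M_t\le M_{t+1}\le(1+\theta)M_t$, two comparison rules hold on any interval of time.
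\begin{description}[itemsep=2pt]
\item[(Rise)] A quantity that gains more than $\theta M_t$ at every step $t$, and ends at or below the ceiling, is strictly below the ceiling at all earlier times.
\item[(Fall)] A quantity that starts strictly below the ceiling, and loses at least $\epsilon M_t$ at every step $t$, stays strictly below it.
\end{description}

\subsection{Doubling a run}

Let $W_0$ be a single letter. Using two new letters $p_k$ and $q_k$, define
\[
W_{k+1}=W_k\ \,p_k^{\,2^k}\ q_k^{\,2^k}\ \,W_k ,
\]
where exponents denote repetition. The word $W_k$ has $2k+1$ distinct letters, length $(k+1)2^k$, and $3(2^k-1)$ changes of letter. No letter occurs in it more than $2^k$ times.

\begin{lemma}\label{lem:double}
For each $k\le n$, there are a skew-symmetric matrix $K$ and a vector $y\in\RR^{2k+1}$ such that the following hold when $W_k$ is played from $\mu=y$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
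\item Before each play, the played coordinate equals the ceiling and all others are strictly smaller. At the end, no coordinate exceeds the ceiling.
\item The net change $\Delta$ of $\mu$ satisfies $\|\Delta\|_\infty\le20N2^k\theta$.
\item Entries of $K$ joining a pair $p_i,q_i$ have magnitude at most $500N^2\theta$. All others have magnitude at most $230N\theta$.
\item All coordinates remain in $[0.9,1.1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, take $K=0$ and $y=1$. Assume the claim for some $k<n$. Write $p=p_k$, $q=q_k$, $\tau=2^k$ and $s=\tau\theta$. The word $W_{k+1}$ has at most $6\tau$ changes of letter and length at most $2N\tau$. So its ceiling stays within $7s\le0.01$ of $1$.

Let $m_j$ be the sum of the ceiling over the plays of $j$ in $W_k$, and let $m$ be the vector of these sums. Then $\Delta=-Gm$, and skew-symmetry gives
\begin{equation}\label{eq:energy}
\langle\Delta,m\rangle=-\epsilon\|m\|_2^2 .
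\end{equation}
Also $0.99\tau\le\|m\|_1\le1.01N\tau$ and $\|m\|_\infty\le1.01\tau$. Let $m_p,m_q\in[0.99\tau,1.01\tau]$ be the corresponding sums for $p$ and $q$ in $W_{k+1}$. Let $\phi$ be the ceiling at the start of the second copy of $W_k$.

\emph{The new entries.} Put $v=(\phi-1)y-\Delta$ and $B=200Ns$. Since $0<y_j\le1$, we have $\|v\|_\infty\le27Ns$. For each old coordinate $j$, define
\[
K_{pj}=-K_{jp}=\frac{B-v_j}{m_p},\qquad K_{jq}=-K_{qj}=\frac B{m_q}.
\]
Both numbers lie in $[170N\theta,230N\theta]$. During the first copy of $W_k$, coordinate $p$ rises by $U=\sum_jK_{pj}m_j$, and coordinate $q$ falls by $U'=\sum_jK_{jq}m_j$. Both $U$ and $U'$ lie in $[160Ns,233N^2s]$. Define
\[
K_{qp}=-K_{pq}=\frac{(1+\phi)U-\epsilon m_p}{m_q}\ \in\ [170N\theta,\ 500N^2\theta].
\]
This establishes (iii). A coordinate affects nothing before it is played. We can therefore choose the initial values of $p$ and $q$ so that each equals the ceiling at its first play, and hence at all its plays.

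\emph{The net change.} The plays of $p$ add $v_j-B$ to each old coordinate $j$, and the plays of $q$ add $B$. The old coordinates then equal $y+\Delta+v=\phi y$. By linearity, they repeat their first run scaled by $\phi$. Their net change is $\phi\Delta+(\phi-1)y$, with entries of magnitude at most $28Ns$.

The net change of $p$ is $U-\epsilon m_p-K_{qp}m_q+\phi U=0$. To find the net change $\Delta_q$ of $q$, apply the identity \eqref{eq:energy} to the whole new run, whose vector of sums is $((1+\phi)m,m_p,m_q)$. Combined with \eqref{eq:energy} for the old run, this gives
\[
\Delta_q\,m_q=-\epsilon\big((1+\phi)\|m\|_2^2+m_p^2+m_q^2\big)-(\phi^2-1)\langle y,m\rangle .
\]
The two terms have magnitude at most $0.21s\tau$ and $14.3Ns\tau$, so $|\Delta_q|\le15Ns$. All net changes are at most $40Ns$ in magnitude, which proves (ii).

\emph{The order of play.} Every new entry exceeds $\theta$ in magnitude, so the comparison rules apply. The table gives the reason that each coordinate is strictly below the ceiling when it is not being played.
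\begin{center}
\begin{tabular}{l|cccc}
&first $W_k$&plays of $p$&plays of $q$&second $W_k$\\ \hline
old coordinates&induction&Fall&Rise&induction\\
$p$&Rise&played&Fall&($*$)\\
$q$&($**$)&Rise&played&Fall
\end{tabular}
\end{center}
Each use of (Fall) begins at a change of letter, where the factor $1+\theta$ supplies the strict inequality. In ($*$), coordinate $p$ increases to its final value. This equals its initial value, which is at most $1+7s-U<1-7s$. In ($**$), coordinate $q$ decreases from its initial value. This equals its final value minus $\Delta_q$, which is at most $1+7s-\phi U'+15Ns<1-7s$. This proves (i).

\emph{The range.} By (iii), the absolute row sums of $G$ are at most $1000N^2\theta$. Each letter is played at most $2^n$ times, at values at most $1.01$. So each coordinate has total variation at most $1010N^2\theta\,2^n<0.02$. Each also touches the ceiling, which proves (iv).
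\end{proof}

\subsection{Closing the cycle}

Take $K$, $y$, $\Delta$ and $m$ for the word $W_n$, whose length is $T=N2^n$. Append $\tau\le2T$ plays of a new letter $f$, to be followed by another change of letter. The ceiling stays in $[0.99,1.01]$. Let $M_f$ be its value at the first play of $f$, and define
\[
m_f=M_f\sum_{i<\tau}(1-\epsilon)^i,\qquad\Lambda=(1+\theta)(1-\epsilon)^\tau M_f,\qquad a=\Lambda y+y+\Delta,\qquad\zeta=\Big(M_f+\frac1{1+\theta}\Big)\frac{m_f}{\langle a,m\rangle}.
\]
Here $\Lambda$ is the final ceiling, and by (iv) the entries of $a$ lie in $[1.7,2.2]$.

As a function of $\tau$, the number $\zeta$ is $0$ at $\tau=0$ and exceeds $1$ at $\tau=2T$. Its increments are $O(1/T)$, because $m_f$ changes by $O(1)$ and the entries of $a$ by $O(\epsilon)=O(1/T)$. Choose the first $\tau$ with $\zeta\ge1$. Then $\zeta=1+O(1/T)$ and $0.8T\le m_f\le2.02T$. Set
\[
K_{jf}=-a_j/m_f,\qquad K_{fj}=\zeta a_j/m_f,\qquad y^\circ=\Big(y,\ -\frac1{1+\theta}\Big).
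\]
The new entries have magnitude $O(1/T)$ and greater than $\theta$.

Play $W_nf^\tau$ from $y^\circ$. During $W_n$, the coordinate $\mu_f$ rises from $-1/(1+\theta)$ to exactly $M_f$, by the choice of $\zeta$. Applying (Rise) to $\mu_f$ and (Fall) to $-\mu_f$ shows that $|\mu_f|$ is strictly below the ceiling before $f$ is played. The old coordinates are positive during this time.

During the plays of $f$, the old coordinates fall from $y+\Delta$ to $-\Lambda y$. Applying (Fall) to $\mu_j$ and (Rise) to $-\mu_j$ shows that $|\mu_j|$ is strictly below the ceiling at each of these plays. So every play is the unique greedy choice.

Coordinate $f$ ends at $\Lambda/(1+\theta)$, so the final residual is $-\Lambda y^\circ$. Greedy updates commute with multiplying the residual by a nonzero scalar. Hence the word repeats forever, multiplying the residual by $-\Lambda$ each time. Counting changes of letter and plays,
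\[
\log\Lambda=(3\cdot2^n-1)\log(1+\theta)+(T+\tau)\log(1-\epsilon)\ \ge\ 2^n\theta-6T\epsilon=0.4\cdot2^n\theta>0 .
\]
Thus the residual, and with it $w$, diverges geometrically.

The matrix $G$ has dimension $d=2n+2$. Its absolute row and column sums are $O(N^2\theta+N/T)$, and so are at most $C_22^{-n}$ for an absolute constant $C_2$. Its symmetric part differs from $\epsilon I$ only in row and column $f$, by a matrix of norm $(\zeta-1)\|a\|_2/(2m_f)=O(\sqrt N/T^2)$. For $n$ at least an absolute constant $n_0$, this is at most $\epsilon/2$. The symmetric part then has smallest eigenvalue at least $\epsilon/2=\Omega(2^{-n}N^{-3})$.

Given $\alpha\in(0,2]$, take the least $n\ge n_0$ with $C_22^{-n}\le\alpha$. Then $\alpha=O(2^{-n})$, so $d=O(\log(4/\alpha))$. Put $A=G/\alpha$ and $b=y^\circ$. The absolute row and column sums of $A$ are at most $1$, and $\omega=\Omega(d^{-3})$. The next lemma completes the proof.

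\subsection{Realizing the system on-policy}

\begin{lemma}
Suppose that $A$ has absolute row and column sums at most $1$, and that $\omega>0$. For every $b$, the pair $(A,b)$ is the on-policy LSTD(0) system of a chain with $O(d^2/\omega)$ states and horizon $O(\omega^{-2})$.
\end{lemma}

\begin{proof}
Write $A=S+J$, with $S$ symmetric and $J$ skew-symmetric. The absolute row sums of $J$ are at most $1$, and $\omega\le1$. Choose an integer $n\ge8$ with $n=O(1/\omega)$ such that $\psi=2\pi/n$ satisfies $\tan\psi\le\omega$. Put $\gamma=\sqrt{\cos\psi}$, so that $H=O(\omega^{-2})$.

We build deterministic cycles of states, and compute for each the average of $x(x-\gamma^2x^+)^\top$, where $x^+$ is the next feature vector on the cycle. For each pair $i<j$, take a cycle whose features run around a regular $n$-gon centred at the origin in the plane of $e_i$ and $e_j$. For radius $r$, the average is
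\[
\tfrac{r^2}2\Big[\sin^2\!\psi\,(e_ie_i^\top+e_je_j^\top)\pm\sin\psi\cos\psi\,(e_ie_j^\top-e_je_i^\top)\Big],
\]
where the sign depends on the orientation. Choose the radius and orientation so that entry $(i,j)$ equals $J_{ij}$. These averages sum to $J+E$, where $E$ is diagonal with entries at most $\tan\psi\le\omega$.

The remainder $S-E$ is positive semidefinite, and so is a sum of $d$ matrices $vv^\top$. Each is the average for a two-state cycle with features $\pm v/\sqrt{1+\gamma^2}$. Take the union of all the cycles, and divide the features of each by the square root of its share of the states. Under the uniform distribution, $\EE\,x=0$ and $\EE\,x(x-\gamma^2x^+)^\top=A$.

Let the chain follow its cycle with probability $\gamma$, and otherwise jump to a uniformly random state. It is ergodic with uniform stationary distribution, and its expected next feature vector is $\gamma x^+$. With discount $\gamma$, its LSTD(0) matrix is therefore $A$. As $A$ is nonsingular, $X$ has full column rank, and we can choose rewards with $X^\top Dr_\pi=b$.
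\end{proof}

\section{Proof of Proposition \ref{prop:soft}}

By homogeneity, assume $\|\mu\|_p=1$. Put $g_j=|\mu_j|^{p-2}\mu_j$ and $Z=\sum_j|\mu_j|^{p-2}$. H\"older's inequality gives $Z\le d^{2/p}$. Since $\|g\|_{p/(p-1)}=1$, it also gives $\|g\|_2^2\ge d^{2/p-1}$.

The standard smoothness inequality for $\ell_p$ with $p\ge2$ states that $\|\mu+v\|_p^2\le1+2g^\top v+(p-1)\|v\|_p^2$. Apply it to $v=-\alpha\mu_jAe_j$, where $j$ has probability $|\mu_j|^{p-2}/Z$. We have $\EE v=-\alpha Ag/Z$ and $\EE\|v\|_p^2\le\alpha^2L^2d^{2/p}/Z$. Therefore
\[
\EE\|\mu'\|_p^2\le1-\frac{\alpha d^{2/p}}Z\Big(\frac{2\omega}d-(p-1)\alpha L^2\Big)\le1-\frac{\alpha\omega}d .
\]

For the second claim, let $t$ count updates. For large $t$, the step-size condition holds for $A_t$, whose symmetric part has smallest eigenvalue at least $\omega/2$. In particular, $\|w\|=O(1+\|b_t-A_tw\|_p)$ uniformly in $w$. By Assumption 2 and Minkowski's inequality, $s_t=(\EE\|b_t-A_tw_t\|_p^2)^{1/2}$ satisfies
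\[
s_{t+1}\le\big(1+O(1/t)\big)\Big(1-\frac{\alpha\omega}{2d}\Big)^{1/2}s_t+O(1/t).
\]
Hence $s_t=O(1/t)$. The claim follows from $\hat w_t-w_t=A_t^{-1}(b_t-A_tw_t)$. \qed

\end{document}
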